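\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hatt}{\widehat{\tau}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Similar and Efficient Design-Based Tests for Overidentified Fuzzy Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
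I consider fuzzy difference-in-differences with $k\ge2$ sites that share a treatment effect, fixed potential outcomes and unknown assignment probabilities. The covariance of the site estimates can then only be bounded from above. The Anderson--Rubin test tolerates this but is inefficient. I show that the score and conditional likelihood ratio (CLR) tests do not tolerate it: both over-reject for every $k\ge2$, with size tending to one as $k$ grows. The main result is a Gaussian comparison inequality for a nonconvex set. It shows that fixing one coefficient of the CLR test at a large enough multiple of $k$ gives a test that is valid under every conservative covariance, exactly similar when the covariance is correct, and efficient under strong identification. The order $k$ is necessary. The test attains the minimax detection boundary among all design-valid tests. As $k$ grows, full efficiency is possible if and only if the concentration parameter is of larger order than $k^{3/2}$. Below this threshold I find the exact power envelope and an explicit test that attains it.
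\end{abstract}

\section{Introduction}\label{sec:intro}

Fuzzy difference-in-differences (DiD) studies often contain several comparisons, because a policy is rolled out in many regions or cohorts and moves take-up by a different amount in each \citep{Duflo,dCDH}. An efficient analysis gives more weight to comparisons with a stronger first stage. These weights are estimated, and they are noisy when first stages are weak. Under random sampling the standard solutions are the score test of \citet{Kleibergen} and the conditional likelihood ratio (CLR) test of \citet{Moreira}. Both are similar: their limiting null rejection probability equals the nominal level at every instrument strength. Both are also efficient when instruments are strong.

\citet{RR} propose a design-based model of quasi-experiments in which potential outcomes are fixed and assignment probabilities are unknown. They find that conventional inference is conservative in it. \citet{Picchetti} carries this conclusion over to a single fuzzy DiD comparison with a weak first stage, using the Anderson--Rubin (AR) test and a Neyman variance. With $k$ comparisons the AR test is still valid, but it spends $k$ degrees of freedom on one parameter. This paper asks whether design-based inference can be robust to weak identification and efficient at the same time.

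First, I show that the standard solutions fail. They use the covariance matrix to make the estimated weights independent of the moments being tested, and an upper bound on that matrix does not achieve this. The nominal $5\%$ score test has size $15\%$ with two sites and $95\%$ with ten. The CLR test over-rejects for every $k\ge2$. As $k$ grows, both sizes tend to one, even if all assignment probabilities are arbitrarily close to $1/2$. The counterexamples have constant effects and satisfy design-based parallel trends for both outcomes and treatments.

Second, I show that similarity and efficiency can nevertheless be kept. Let $S$ denote the standardized moments and $T$ the orthogonalized first stages. The CLR test rejects for large values of $|S|^2+(S'T)^2/\kappa$, with a data-dependent coefficient $\kappa$. Theorem~\ref{thm:main}, the main result, says that if $\kappa$ is fixed at $C_\alpha k$ or more, the usual conditional critical value is valid for \emph{every} covariance below the nominal one. The constant $C_\alpha$ depends only on the level, and validity fails if $\kappa<kz_{1-\alpha/2}^2$. The usual tool for such comparisons, the inequality of \citet{Anderson}, does not apply, because the acceptance region is neither convex nor symmetric about the mean. There is also no slack for a union bound, since the test is exact at the nominal covariance. I do not compute $C_\alpha$, so I also give a second valid test, which is not similar but has explicit critical values.

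Third, I determine how much power any design-valid test can have. Let $\lambda$ be the concentration parameter. Both new tests attain the minimax detection boundary, up to constants, for all $k$ and $\lambda$. Under random sampling, one can do as well as an analyst who knows the first stages once $\lambda/k\to\infty$. For design-valid tests the requirement is $\lambda/k^{3/2}\to\infty$, even against alternatives at which the variance estimator is consistent. Below this threshold I derive the exact power envelope. If the first stages are positive and of comparable size, simple pooling is asymptotically most powerful there.

\paragraph{Related literature}
The assignment model and its limit theory come from \citet{Hajek}, \citet{RR} and \citet{Picchetti}. Randomization-based inference with a weak instrument and a known design is developed by \citet{IR}, \citet{KPK} and \citet{ACL}. The optimality theory for overidentified models \citep{AMS,AS,MS} takes the relevant covariances to be known or estimable. My main test belongs to the conditional linear combination class of \citet{Andrews}, so its similarity under a correct covariance is known. What is new is its validity under all smaller covariances. \citet{Yap} and \citet{Vestre} study over-rejection caused by heterogeneous effects that violate the overidentifying restrictions. Here those restrictions hold exactly.

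The proof of the main inequality uses localized Gaussian integration by parts, a standard device in Malliavin calculus \citep{Nualart}. The explicit test follows the idea of maximizing a $p$-value over a nuisance parameter \citep{BB}. The lower bounds exploit the confounding of signal and noise variances that is familiar from errors-in-variables models \citep{KL}.

Section~\ref{sec:setup} describes the model and its Gaussian limit. Section~\ref{sec:size} studies the standard tests, Section~\ref{sec:inference} the new ones, and Section~\ref{sec:optimal} optimality. All proofs are in Appendix~\ref{app:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Potential outcomes and assignment}

There are $N$ units in $k\ge2$ sites of sizes $N_g$. Each site is a two-period panel as in \citet{Picchetti}. Unit $i$ has assignment $Z_i\in\{0,1\}$, binary treatments $D_{i0}$ and $D_{i1}(z)$, and potential outcomes $Y_{it}(d)$. Only the assignments are random.

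\begin{assumption}[Exclusion and monotonicity]\label{ass:excl}
The data on unit $i$ are $Z_i$, $D_{i0}$, $Y_{i0}(D_{i0})$, $D_{i1}(Z_i)$ and $Y_{i1}(D_{i1}(Z_i))$. Moreover, $D_{i0}\le D_{i1}(0)\le D_{i1}(1)$.
\end{assumption}

Write $\Delta D_i(z)$ and $\Delta Y_i(z)$ for the changes in treatment and outcome under assignment $z$, and let $\delta_i=Y_{i1}(0)-Y_{i0}(0)$. A unit with $D_{i0}=0$ is a never-taker, a complier or a switcher according as $(D_{i1}(0),D_{i1}(1))$ is $(0,0)$, $(0,1)$ or $(1,1)$.

\begin{assumption}[Assignment design]\label{ass:design}
The $Z_i$ are independent Bernoulli variables with unknown parameters $p_i\in(0,1)$, conditioned on the number of assigned units in each site.
\end{assumption}

Let $\pi_i=\Prob(Z_i=1)$. In site $g$, let $\hatt_{\RF,g}$ and $\hatt_{\FS,g}$ be the differences in mean $\Delta Y$ and mean $\Delta D$ between assigned and unassigned units, with expectations $\tau_{\RF,g}$ and $\tau_{\FS,g}$. For a given $b$, the null hypothesis is
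\[
H_0:\quad \tau_{\RF,g}=b\,\tau_{\FS,g}\quad\text{for }g=1,\dots,k.
\]
By \citet[Theorem 1]{Picchetti}, $H_0$ holds if in every site the complier effect is $b$ and the $\pi_i$ are uncorrelated with the contamination index defined there.

Call a population \emph{homogeneous with effect $\beta$} if $Y_{it}(1)-Y_{it}(0)=\beta$ for all $i,t$ and $\pi_i$ is uncorrelated with $\delta_i$ within each site. Then $\Delta Y_i(z)=\delta_i+\beta\Delta D_i(z)$, so $\tau_{\RF,g}=\beta\tau_{\FS,g}$. This is true whether the first stage comes from compliers or from the selection of switchers, and I allow both.

\subsection{Statistics and the limit experiment}

Let $R_i(z)=\Delta Y_i(z)-b\Delta D_i(z)$ and $\widehat M_g=\hatt_{\RF,g}-b\hatt_{\FS,g}$. The Neyman covariance estimator $\widehat V_g$ of $(\widehat M_g,\hatt_{\FS,g})$ is the sum, over the two arms, of the sample covariance of $(R,\Delta D)$ divided by the arm size. Denote its entries by $\hat v_{RR,g}$, $\hat v_{RD,g}$ and $\hat v_{DD,g}$, and define
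\[
S_g=\frac{\widehat M_g}{\hat v_{RR,g}^{1/2}},\qquad
T_g=\frac{\hatt_{\FS,g}-\hat v_{RD,g}\widehat M_g/\hat v_{RR,g}}{\hat\ell\,\hat v_{RR,g}^{1/2}},\qquad
\hat\ell=\max_g\frac{(\det\widehat V_g)^{1/2}}{\hat v_{RR,g}}.
\]
With $|\cdot|$ the Euclidean norm, put $Q_S=|S|^2$, $Q_T=|T|^2$ and $K=(S'T)^2/Q_T$. Then $Q_S$ is the AR statistic and $K$ is the heteroskedasticity-robust score statistic. If the $\widehat V_g$ are equal, $(S,T)$ are the statistics of \citet{Moreira}.

\begin{assumption}[Regularity]\label{ass:reg}
As $N\to\infty$ with $k$ fixed, (a) each $N_g/N$ has a positive limit and the $\pi_i$ stay bounded away from $0$ and $1$; (b) $N^{-1}\sum_i\Delta Y_i(z)^4$ is bounded for $z=0,1$; (c) $N\widehat V_g\pto\Sigma_g$, with $\Sigma_g$ positive definite.
\end{assumption}

A sequence of populations is \emph{regular} if it satisfies Assumptions~\ref{ass:excl}--\ref{ass:reg}. The \emph{size} of a test is the supremum, over regular sequences satisfying $H_0$, of the limit superior of its rejection probability. Fix $\alpha\in(0,1)$ and write $z_*=z_{1-\alpha/2}$. A test is \emph{design-valid} if its size is at most $\alpha$.

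The limit experiment is
\begin{equation}\label{eq:limit}
(S,T)\sim N\bigl((\nu,\mu),\Omega\bigr),\qquad \nu,\mu\in\R^k,\qquad 0\preceq\Omega\preceq I_{2k},
\end{equation}
with all parameters unknown and null hypothesis $\nu=0$.

\begin{lemma}[Null limits]\label{lem:limit}
Every regular sequence satisfying $H_0$ has a subsequence along which either (i) $(S,T)$ converges in law to \eqref{eq:limit} with $\nu=0$; or (ii) $S\dto N(0,\Omega_{SS})$ with $\Omega_{SS}\preceq I$, $Q_T\pto\infty$, and $T/|T|$ converges in probability to a fixed vector.
\end{lemma}

The next lemma is a converse. For $\varrho\in(-1,1)$ let $e=(\varrho,\sqrt{1-\varrho^2})'$ and $f=(\sqrt{1-\varrho^2},-\varrho)'$. Call a parameter of \eqref{eq:limit} \emph{$e$-admissible} if the pairs $(S_g,T_g)$ are independent with covariances
\[
\Omega_g=\rho_g\,ee'+\bar\rho_g\,ff',\qquad 0<\rho_g\le\bar\rho_g\le1 .
\]

\begin{lemma}[Realization by finite populations]\label{lem:real}
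Fix $e$. (a) Every $e$-admissible law is the limit of $(S,T)$ along a regular sequence with equal $\Sigma_g$. If $(\nu_g,\mu_g)'=u_g\theta$ for scalars $u_g$ and a vector $\theta$ with $e'\theta\ne0$, the populations are homogeneous with effect $b+2\theta_1/e'\theta$. (b) If in addition $u_ge'\theta>0$ for all $g$, the populations can instead be chosen with compliers in every site and with $\pi_i$ uncorrelated with switching. (c) Let $\phi_N$ be any tests based on the unit-level data. There is a test $\psi(S,T)$ such that, for each $e$-admissible parameter, $\E\psi\le\limsup\E\phi_N$ along some sequence as in (a), and $\E\psi\ge\liminf\E\phi_N$ along another.
\end{lemma}

\section{Size of the standard tests}\label{sec:size}

For $w\ge0$ let $q(w)$ be the $1-\alpha$ quantile of $|\xi|^2+w\xi_1^2$, where $\xi\sim N(0,I_k)$. Consider the tests that reject when
\begin{equation}\label{eq:test}
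Q_S+\frac{(S'T)^2}{\kappa}\ \ge\ q\Bigl(\frac{Q_T}{\kappa}\Bigr),
\end{equation}
where $\kappa>0$ may depend on $Q_T$. If $\Omega_{SS}=I$, then $I-\Omega\succeq0$ forces $\Omega_{ST}=0$. In that case $S$ is independent of $T$, and every test \eqref{eq:test} has null rejection probability exactly $\alpha$.

The CLR test is of this form. Its statistic is the larger root of $x^2-(Q_S-Q_T)x-(S'T)^2$. This root exceeds the conditional critical value $c=c_{\rm LR}(Q_T)$ exactly when $Q_S+(S'T)^2/c>c+Q_T$. Hence CLR corresponds to $\kappa=c_{\rm LR}(Q_T)$, which tends to $z_*^2$ as $Q_T\to\infty$. The score test rejects when $K>z_*^2$.

\begin{theorem}[Failure of the score and CLR tests]\label{thm:fail}
Let $k\ge2$. (a) The score test has size $\Prob(\chi^2_k>z_*^2)$. (b) If $\kappa(\cdot)$ is continuous and has a limit $\kappa_\infty<kz_*^2$ at infinity, the test \eqref{eq:test} has size greater than $\alpha$. In particular, the CLR test is not design-valid. (c) For every $\varepsilon>0$, the sizes of the score and CLR tests over sequences with $\max_i|\pi_i-1/2|\le\varepsilon$ tend to one as $k\to\infty$. All three statements remain true for homogeneous populations with compliers in every site and $\pi_i$ uncorrelated with switching.
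\end{theorem}

The excess exhibited in the proof of (b) is small. Its role is to show which values of $\kappa$ cannot work. The large distortions are those in (a) and (c).

\begin{remark}[Randomized experiments]\label{rem:cr}
The failure is specific to unequal assignment probabilities. Under complete randomization within sites, $\tau_{\FS,g}$ is the complier share, so in case (i) of Lemma~\ref{lem:limit} that share vanishes. Since $R_i(1)=R_i(0)$ for all other units, Neyman's variance formula and Assumption~\ref{ass:reg}(b) give $\Omega_{SS}=I$. In case (ii) the weights $T/|T|$ are asymptotically fixed. Both standard tests are therefore valid in such experiments.
\end{remark}

\section{Inference}\label{sec:inference}

Let $\phi_\kappa$ denote the test \eqref{eq:test} with a constant $\kappa$.

\begin{theorem}[A similar test that survives conservative covariances]\label{thm:main}
For every $\alpha\in(0,1)$ there is a finite $C_\alpha\ge1$ with the following property. For all $k\ge2$, $\kappa\ge C_\alpha k$, $\mu\in\R^k$ and $0\preceq\Omega\preceq I_{2k}$, if $(S,T)\sim N((0,\mu),\Omega)$, then
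\[
\Prob\Bigl\{Q_S+\frac{(S'T)^2}{\kappa}\ge q\Bigl(\frac{Q_T}{\kappa}\Bigr)\Bigr\}\le\alpha .
\]
Equality holds whenever $\Omega_{SS}=I$. If $\kappa<kz_*^2$, the inequality fails for some $(\mu,\Omega)$.
\end{theorem}

The reason is that $T$ can be correlated with $S$ only if the variance of $S$ falls short of its nominal value. The shortfall is quadratic in the correlation, and it lowers $Q_S$. The correlation distorts the rest of the test at first order, but that term cancels by symmetry. The remaining distortion is also quadratic and is of order $k/\kappa$ times the gain in $Q_S$. The proof makes this comparison uniform in $k$, $\mu$ and $\Omega$.

\begin{corollary}[Design-based validity and efficiency]\label{cor:valid}
If $\kappa\ge C_\alpha k$, then $\phi_\kappa$ is design-valid. Along any sequence with $Q_T\pto\infty$ and $S=O_p(1)$, it rejects if and only if $K+o_p(1)\ge z_*^2$.
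\end{corollary}

Under strong identification and local alternatives, $\phi_\kappa$ thus agrees with the efficient score test. Confidence sets follow by inverting over $b$.

\paragraph{An explicit test}
For $t\in\R^k$, split the level into $\alpha_1(t)=\alpha k^{3/2}/(k^{3/2}+|t|^2)$ and $\alpha_2(t)=\alpha-\alpha_1(t)$. Let $h_1(t)$ be the $1-\alpha_1(t)$ quantile of $\chi^2_k$ and $h_2(t)$ the $1-\alpha_2(t)$ quantile of $\chi^2_1$. The test $\phi^\circ$ accepts if and only if some $t$ satisfies
\begin{equation}\label{eq:explicit}
Q_S+|T-t|^2<h_1(t)\qquad\text{and}\qquad (S't)^2<h_2(t)\,|t|^2,
\end{equation}
where the second condition is dropped at $t=0$.

\begin{proposition}[Validity of the explicit test]\label{prop:explicit}
The test $\phi^\circ$ has level $\alpha$ in \eqref{eq:limit} and is design-valid.
\end{proposition}

\begin{remark}[Computation]
Given $|t|=r$, the infimum of $|T-t|^2$ under the second condition in \eqref{eq:explicit} is $Q_T+r^2-2r|T|\cos\{(\vartheta-\vartheta_r)_+\}$. Here $\vartheta=\arcsin\sqrt{K/Q_S}$ and $\vartheta_r=\arcsin\min\{1,\sqrt{h_2/Q_S}\}$. So $\phi^\circ$ requires only a search over $r$.
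\end{remark}

\begin{remark}[Dependent comparisons]
Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit} do not require $\Omega$ to be block diagonal. They apply to comparisons that share units, such as several periods of one panel, whenever the statistics have a limit of the form \eqref{eq:limit}.
\end{remark}

\section{Optimality}\label{sec:optimal}

This section works in the limit experiment, so statements with $k\to\infty$ let $N\to\infty$ first. A test is \emph{valid} if it has level $\alpha$ in \eqref{eq:limit}. Each upper bound on power below is proved using only $e$-admissible parameters with a common $e$. By Lemma~\ref{lem:real}(c), it therefore also bounds the worst-case power of every design-valid test, including tests that use the unit-level data.

\subsection{Detection boundary and power envelope}

In a homogeneous population with equal $\Sigma_g$, the vectors $\nu$ and $\mu$ are parallel. The norm $|\nu|$ is $|\beta-b|$ measured in the nominal standard errors of an analyst who knows the first stages, and $|\mu|^2$ is the concentration parameter. For $d>0$, $\lambda\ge0$ and $\gamma\in[0,1]$, let $\Pow(\phi;d,\lambda,\gamma)$ be the infimum of $\E\phi$ over parameters of \eqref{eq:limit} with
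\[
\nu\parallel\mu,\qquad |\nu|\ge d,\qquad |\mu|^2\ge\lambda,\qquad \tr\Omega_{SS}\ge(1-\gamma)k .
\]
The number $\gamma$ limits how conservative the variance estimator is under the alternative. The null is unrestricted. From now on $\kappa=C_\alpha k$.

\begin{theorem}[Detection boundary]\label{thm:rate}
Let
\[
d_*^2=1+\frac{k(\sqrt k+\gamma k)}{k+\lambda}.
\]
For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $(\alpha,\varepsilon)$, such that for all $k,\lambda,\gamma$: (a) if $d^2\ge Cd_*^2$, then $\Pow\ge1-\varepsilon$ for both $\phi_\kappa$ and $\phi^\circ$; (b) if $d^2\le cd_*^2$, then $\Pow\le\alpha+\varepsilon$ for every valid test.
\end{theorem}

Neither test uses $\lambda$ or $\gamma$. For $\gamma=0$ the result can be made exact. Let $\Pi(d)=\Prob(|N(d,1)|>z_*)$, the two-sided power available with known first stages and known covariance.

\begin{theorem}[Power envelope and efficiency threshold]\label{thm:sharp}
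Let $\gamma=0$. (a) Suppose that $k\to\infty$, $\lambda/k^{3/2}\to0$ and $d^2(k+\lambda)/(\sqrt2\,k^{3/2})\to\theta<\infty$. Then all valid tests satisfy $\limsup\Pow\le\Phi(\theta-z_{1-\alpha})$, and $\phi^\circ$ attains this bound if $\theta>0$. (b) Suppose that $d$ is fixed and $\lambda/k^{3/2}\to\infty$, with $k$ fixed or growing. Then $\Pow\to\Pi(d)$ for $\phi_\kappa$ and $\phi^\circ$, and no valid test exceeds $\Pi(d)$. (c) Suppose that $d$ is fixed, $k\to\infty$ and $\lambda=O(k^{3/2})$. Then all valid tests satisfy $\limsup\Pow<\Pi(d)$.
\end{theorem}

The exponent has a short explanation. The statistic $Q_S$ cannot reveal a shortfall $\tr(I-\Omega_{SS})$ of smaller order than $\sqrt k$. A shortfall of order $\sqrt k$ allows the score $S'T$ a null mean of order $k^{3/4}$. This is negligible next to its standard deviation $\sqrt\lambda$ only when $\lambda\gg k^{3/2}$.

Part (a) has two notable cases. If $\lambda=o(k)$, the envelope is the power of the AR test, which is then optimal. If $k\ll\lambda\ll k^{3/2}$ and $d$ is fixed, the envelope is $\alpha$, whereas the score test has power $\Pi(d)$ under random sampling.

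\subsection{First stages of known sign}

Monotonicity often makes every first stage positive. One can then pool the sites through $\bar S=k^{-1/2}\sum_gS_g$, which gives a valid test. With equal sizes, assigned shares and $\Sigma_g$, the statistic $\bar S$ is asymptotically the stratified AR statistic of \citet{Picchetti}. Under random sampling, weighting by estimated first stages can improve on pooling \citep[see also][]{AGS}. Below the threshold of Theorem~\ref{thm:sharp}, none of that gain is available.

\begin{theorem}[Optimality of pooling]\label{thm:pool}
Let $G_1,G_2,\dots$ be i.i.d.\ on a compact interval in $(0,\infty)$, with a density bounded above and away from zero there. Consider the alternative $\nu_g=hG_g/\sqrt k$, $\mu_g=\sqrt{r_k}\,G_g$, $\Omega=I$, where $h>0$ and $0<r_k=o(\sqrt k)$. As $k\to\infty$, the average power of any valid tests has limit superior at most $\Phi(h\,\E G-z_{1-\alpha})$. The test that rejects when $\bar S>z_{1-\alpha}$ attains this bound. If $r_k/\log k\to\infty$, the bound holds even if validity is required only when all $\mu_g$ are positive.
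\end{theorem}

By comparison, the one-sided score test has limiting power $\Phi\{h(\E G^2)^{1/2}-z_{1-\alpha}\}$ as soon as $r_k\to\infty$.

\section{Conclusion}

With unknown assignment probabilities, the rule that conventional inference is conservative fails for tests that weight weak comparisons by their estimated strength. A change to one coefficient of the CLR test restores the rule while keeping similarity and efficiency, and the resulting test is minimax rate optimal. Two questions remain open. The smallest valid $C_\alpha$ is shown here only to be finite and at least $z_{1-\alpha/2}^2$. The results on growing $k$ concern the limit experiment, so they do not cover many sites of bounded size.

\appendix
\section{Proofs}\label{app:proofs}

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\alpha$. The standard normal density is $\varphi$. I use the following known facts.

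\begin{lemma}\label{lem:known}
(a) Consider a site of size $n$ with overlap, a convergent assigned share, and fixed responses $X_i(z)$ with bounded fourth moments. There are quadratic forms $V_n\le V_n^+$ in the responses such that the difference in means has variance $V_n\{1+o(1)\}$, is asymptotically normal if $\liminf nV_n>0$, and has Neyman variance estimator $V_n^++o_p(1/n)$ (\citealp{RR}; \citealp[Theorem 2]{Picchetti}). (b) Every $\pi\in(0,1)^n$ with integer sum is the vector of marginal probabilities of a design in Assumption~\ref{ass:design} \citep{CDL}. Under overlap and the normalization $\sum p_i=\sum\pi_i$, one has $\max_i|p_i-\pi_i|=O(1/n)$ \citep[Section 5]{Hajek}. (c) If $X$ is a sum of independent Bernoulli variables with variance $\sigma^2\to\infty$, then $\sup_j|\sigma\Prob(X=j)-\varphi((j-\E X)/\sigma)|\to0$ \citep[see][]{Pitman}.
\end{lemma}

\subsection{Proofs for Section~\ref{sec:setup}}

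\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Apply Lemma~\ref{lem:known}(a) to linear combinations of $R_i(z)$ and $\Delta D_i(z)$, along a subsequence on which the assigned shares and the scaled quadratic forms converge. By the Cram\'er--Wold device, $\sqrt N(\widehat M_g,\hatt_{\FS,g}-\tau_{\FS,g})$ has a centred normal limit with covariance at most $\Sigma_g$, independently across sites. Degenerate directions are covered by Chebyshev's inequality. The linear map defining $(S_g,T_g)$ sends $\Sigma_g$ to a diagonal matrix with entries at most one. Hence $(S,T)$ is the sum of a vector with limit $N(0,\Omega)$, $\Omega\preceq I$, and $(0,\hat\mu)$, where $\hat\mu_g=\mu_{N,g}\{1+o_p(1)\}$ with $\mu_N$ nonrandom. Along a further subsequence, either $\mu_N$ converges, or $|\mu_N|\to\infty$ and $\mu_N/|\mu_N|$ converges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
(a) Give each site $n$ units, with $n$ a multiple of $8$, of which $n/2$ are assigned. Set baseline treatments and observed baseline outcomes to zero. There are three cells: $n/2$ switchers with $W_i=e$, and two cells of $n/4$ never-takers with $W_i=-e\pm\sqrt2f$. The $W_i$ have mean zero and identity covariance, and $e'W_i=2\Delta D_i-1$. Define $\Delta Y_i$ so that $R_i$ is the first coordinate of $W_i$.

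Let $\omega_i=\rho_g\bar\rho_g/(2\bar\rho_g-\rho_g)=:\omega_{\mathcal S}$ for switchers and $\omega_i=\bar\rho_g$ for never-takers. Using each sign on half of each cell, set
\[
\pi_i=\tfrac12\pm\tfrac12\sqrt{1-\omega_i}+\frac{(\nu_g,\mu_g)W_i}{2\sqrt n}.
\]
For large $n$ this defines a design with overlap, by Lemma~\ref{lem:known}(b). The vector $U_g=2n^{-1/2}\sum_iZ_iW_i$ has mean exactly $(\nu_g,\mu_g)'$.

Before conditioning on their sum, the three cell counts are independent. Their means are within $O(1)$ of the corresponding sums of the $\pi_i$. Their variances are asymptotic to $n\omega_{\mathcal S}/8$, $n\bar\rho_g/16$ and $n\bar\rho_g/16$. Lemma~\ref{lem:known}(c), applied to the counts and to their sum, gives a local limit theorem for $U_g$. In the limit $e'U_g$ and $f'U_g$ are independent, with variances $2\omega_{\mathcal S}\bar\rho_g/(\omega_{\mathcal S}+\bar\rho_g)=\rho_g$ and $\bar\rho_g$. The cell shares in each arm tend to $(1/2,1/4,1/4)$. So the sequence is regular, the $\Sigma_g$ are equal, and $(S_g,T_g)'=U_g+o_p(1)$.

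If $(\nu_g,\mu_g)'=u_g\theta$, then $\E\widehat M_g=2u_g\theta_1/\sqrt n$ and $\tau_{\FS,g}=u_ge'\theta/\sqrt n$. Put $\beta=b+2\theta_1/e'\theta$ and $\delta_i=\Delta Y_i-\beta\Delta D_i$. The difference in means of $\delta$ has expectation zero, which says that $\pi_i$ is uncorrelated with $\delta_i$.

(b) Keep $\beta$ and $\delta_i$, and drop the last term of $\pi_i$. Then $\pi_i$ is uncorrelated with every variable that is constant on cells. Turn $2\lfloor\sqrt n\,u_ge'\theta/2\rfloor$ never-takers into compliers, taking half from each sign. This adds $u_ge'\theta/\sqrt n+o_p(n^{-1/2})$ to $\hatt_{\FS,g}$, and $\beta-b$ times as much to $\widehat M_g$. It does not affect $\Sigma_g$, so the limit is that of (a).

(c) In (a), all data other than the assignments are the same for every parameter. Permute the $\pi_i$ uniformly at random within cells. Given the cell counts, the assignment is then uniform. The averaged rejection probability is therefore $\E\psi_N(U)$, for a function $\psi_N$ that does not depend on the parameter. Extend $\psi_N$ to be constant on the cells of the lattice that carries $U$, and let $\psi$ be a weak-$*$ limit in $L^\infty(\R^{2k})$ along a subsequence. By the local limit theorem and Scheff\'e's lemma, $\E\psi_N(U)\to\E\psi(S,T)$ for every $e$-admissible parameter. The average over permutations lies between their minimum and maximum, which give the two sequences.
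\end{proof}

\subsection{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The strict rejection regions are open. By Lemma~\ref{lem:real}(b) and the portmanteau theorem, it suffices to exhibit weak limits of $e$-admissible null laws with positive $\mu_g$. We may therefore use $\Omega_g=ff'$, where $f=(f_1,f_2)'$, and $\mu_g=0$.

(a) The upper bound follows from $K\le Q_S$ and Lemma~\ref{lem:limit}. With $\mu=0$, $\Omega_g=ff'$ and $f_2\ne0$, we have $K\sim f_1^2\chi^2_k$. Let $f_1\uparrow1$.

(b) Here constants may depend on $k$ and $\kappa(\cdot)$. Write the strict rejection rule as $(S'T)^2+\kappa Q_S>z_*^2Q_T\{1+\epsilon(Q_T)\}$. Since $q(w)/w\to z_*^2$, we have $\epsilon(r)\to0$. Take $\Omega_1=I$, and $\Omega_g=ff'$ and $\mu_g=0$ for $g\ge2$. Condition on $T_1=\tau$. With $x=S_1$ and an independent $J\sim\chi^2_{k-1}$,
\[
Q_S=x^2+f_1^2J,\qquad S'T=\tau x+f_1f_2J,\qquad Q_T=\tau^2+f_2^2J .
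\]
Put $D=\tau^2+\kappa$. Completing the square, the rule becomes $(x+a)^2>z_*^2(1+y)$, where
\[
a=\frac{\tau f_1f_2J}{D},\qquad
1+y=\frac{Q_T\{1+\epsilon(Q_T)\}}{D}-\frac{\kappa f_1^2J}{z_*^2D}\Bigl(1+\frac{f_2^2J}{D}\Bigr).
\]
By Taylor's theorem and boundedness, uniformly over real numbers $a$ and $y$,
\[
\Prob\{(x+a)^2>z_*^2(1+y)\}=\alpha+z_*\varphi(z_*)(a^2-y)+O(a^4+y^2).
\]
For $f=(1,0)'$ the rejection probability is exactly $\alpha$, so $\E y=O(\E y^2)$. Together with $\epsilon(r)\to0$, this gives $r\epsilon(r)\to\kappa_\infty\{1+(k-1)/z_*^2\}$. For general $f$ it follows that, as $\tau\to\infty$,
\[
\tau^2a^2\to f_1^2f_2^2J^2,\qquad \tau^2y\to f_2^2J+\kappa_\infty(k-1-f_1^2J)/z_*^2,
\]
and both are dominated by $C(1+J)^2$. Since $\E J^2=k^2-1$,
\[
\tau^2\{\Prob(\text{reject}\mid T_1=\tau)-\alpha\}\to z_*\varphi(z_*)(k-1)f_2^2\{(k+1)f_1^2-1-\kappa_\infty/z_*^2\}.
\]
If $\kappa_\infty<kz_*^2$, the limit is positive for some $f_1<1$. Integrating over $T_1\sim N(\mu_1,1)$ with $\mu_1$ large gives a rejection probability above $\alpha$.

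(c) Take $e=(1,1)'/\sqrt2$, $\Omega_g=I-\eta ee'$ and $\mu_g=2$. For small $\eta>0$ the construction in Lemma~\ref{lem:real} has $|\pi_i-1/2|\le\varepsilon$. As $k\to\infty$, $S'T/k\pto-\eta/2$ and $Q_T/k\pto5-\eta/2$, so $K\pto\infty$. The critical value $c=c_{\rm LR}(r)$ solves $\alpha=\Prob\{x^2>c(1-J/(c+r))\}$. For $r\ge4k$ the right side is at most $\Prob(J>2k)+\Prob(x^2>c/2)$, so $c$ stays bounded. CLR rejects whenever $(S'T)^2>c(c+Q_T)$, and this event has probability tending to one.
\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}}

Under the null in \eqref{eq:limit} we can write
\begin{equation}\label{eq:decomp}
S=A\xi,\qquad T=t+B\xi,\qquad A'A+B'B\preceq I_k,
\end{equation}
with $\xi\sim N(0,I_k)$ independent of the random vector $t$. To see this, write $(S,T-\mu)=\Omega^{1/2}X$ with $X$ standard normal. Let $\xi$ be the coordinates of $X$ in a $k$-dimensional subspace containing the first $k$ rows of $\Omega^{1/2}$, and let $t-\mu$ be the contribution of the orthogonal complement.

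Write $\xi=(x,\zeta)$ with $x=\xi_1$, let $J=|\zeta|^2$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $\xi$. For $w\ge0$ put
\[
s=\sqrt k+w,\qquad F=\{|\xi|^2+wx^2-q(w)\}/s .
\]
The numerator has standard deviation at most $Cs$. By Chebyshev's inequality, $|q(w)-k-w|\le Cs$ and $\|F\|\le C$. The constants in the next lemma depend on neither $k$ nor $w$.

\begin{lemma}[Uniform expansion]\label{lem:expand}
There is a measure $\Lambda$ on $\R^k$, invariant under sign changes of coordinates, with the following properties. (a) For every polynomial $H$ of degree at most four, $|\Lambda(H)|\le C\|H\|$ and
\[
|\Prob(F+H>0)-\alpha-\Lambda(H)|\le C\|H\|^2 .
\]
(b) $\Lambda(1)\ge c$, and $\Lambda(\xi_j^2)\ge c$ for every $j$. (c) The function $q$ is differentiable, $0\le q'\le C$, and $|q(w+\Delta)-q(w)-q'(w)\Delta|\le C\Delta^2/s$ for all $\Delta\ge-w$.
\end{lemma}

\begin{proof}
For a polynomial $P$ of bounded degree, each $L^p$ norm is at most a constant times $\|P\|$, uniformly in the dimension \citep[Theorem 5.10]{Janson}. The Hermite expansion gives $\E|\nabla P|^2\le\deg(P)\|P\|^2$. By Minkowski's inequality, each $L^p$ norm of $|\nabla P|$ is then also at most a constant times $\|P\|$.

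\textsc{Step} 1 (a transversal vector field). Let $k_0$ be the $(1-\alpha)/2$ quantile of $\chi^2_k$. By the central limit theorem, $k_0\ge ck$, $|k_0-k|\le C\sqrt k$ and $q(0)-k_0\ge c\sqrt k$ for all $k$. Also $q(w)\ge k_0+cw$ for small $c$, because
\[
\Prob(|\xi|^2+wx^2\le k_0+cw)\le(1-\alpha)/2+\Prob(x^2\le c)\le 1-\alpha .
\]
Since $q(w)\ge q(0)$, we get $q(w)-k_0\ge2c_0s$ for a constant $c_0>0$. Define
\[
V\psi=\frac x2\,\partial_x\psi+\frac{J-k_0}{2k_0}\,\zeta'\nabla_\zeta\psi .
\]
Direct calculation gives
\begin{equation}\label{eq:D0}
D_0:=VF-F=\frac{q(w)-k_0+(J-k_0)^2/k_0}{s}\ \ge\ 2c_0 .
\end{equation}
The Gaussian adjoint of $V$ is $V^*\psi=-V\psi+\psi\,V^*1$, where
\[
V^*1=\frac{x^2-1}2+\frac{(J-k_0)(J-k+1)-2J}{2k_0}.
\]
The moments of $V^*1$ and of the Euclidean length of the field are bounded uniformly in $k$. Thus $\|VP\|\le C\|P\|$ for polynomials of bounded degree.

Let $\Lambda$ be surface measure on the ellipsoid $\{F=0\}$, weighted by the Gaussian density divided by $|\nabla F|$. On this ellipsoid $VF=D_0$, so the divergence theorem gives, for smooth $\psi$ with polynomially growing derivatives,
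\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=\E[\one\{F>0\}V^*(\psi/D_0)],\qquad |\Lambda(\psi)|\le C(\|\psi\|+\|V\psi\|).
\end{equation}
This proves the first claim in (a), and the second when $\|H\|>1$. Assume from now on that $\|H\|\le1$.

\textsc{Step} 2 (integration by parts). For $u\in[0,1]$ let $F_u=F+uH$, $W=VH-H$ and $D_u=VF_u-F_u=D_0+uW$. Fix a smooth $\Xi_0:\R\to[0,1]$ that equals one on $[-c_0/2,c_0/2]$ and vanishes outside $[-c_0,c_0]$. Set $\Xi=\Xi_0(W)$. By \eqref{eq:D0}, $D_u\ge c_0$ on the support of $\Xi$. Define
\[
\mathcal L\psi=\partial_u\psi+V^*(H\psi/D_u),\qquad I_j(u)=\E[\one\{F_u>0\}\mathcal L^j\Xi].
\]
I claim that $I_j(u)-I_j(0)=\int_0^uI_{j+1}$ for $j=0,1$.

Let $\eta$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$, and put $\eta_n(y)=\eta(ny)$. Then $\eta_n'(F_u)D_u=V\{\eta_n(F_u)\}-F_u\eta_n'(F_u)$. Hence, for $\psi=\mathcal L^j\Xi$,
\[
\frac{d}{du}\E[\eta_n(F_u)\psi]=\E[\eta_n(F_u)\mathcal L\psi]-\E[F_u\eta_n'(F_u)H\psi/D_u].
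\]
As $n\to\infty$, $\eta_n(y)\to\one\{y>0\}$ and $y\eta_n'(y)\to0$, pointwise and boundedly. Integrating in $u$ and using dominated convergence proves the claim. Consequently
\[
I_0(1)=I_0(0)+I_1(0)+\int_0^1(1-u)I_2(u)\,du .
\]

\textsc{Step} 3 (remainders). Expand $\mathcal L^2\Xi$ by the product rule, using $\partial_u\Xi=0$ and $\partial_uD_u=W$. The number of terms is fixed, and each contains at least two factors of the form $V^jH$. The other factors are bounded derivatives of $\Xi_0$, negative powers of $D_u\ge c_0$, and polynomials of bounded degree and norm. H\"older's inequality gives $|I_2(u)|\le C\|H\|^2$.

By Chebyshev's inequality, $\E(1-\Xi)\le C\|H\|^2$. So $I_0(1)$ and $I_0(0)$ are within $C\|H\|^2$ of $\Prob(F+H>0)$ and $\alpha$. Finally, $I_1(0)=\Lambda(H\Xi)$. Since $|1-\Xi|\le C|W|$ and $|V\Xi|\le C|VW|$, \eqref{eq:Lambda} gives $|\Lambda(H(1-\Xi))|\le C\|H\|^2$. This proves (a).

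\textsc{Step} 4 (lower bounds). The quantity $\Lambda(|\nabla F|)$ is the Gaussian perimeter of a set of probability $\alpha$. By the Gaussian isoperimetric inequality \citep{Borell}, it is at least $\varphi(z_{1-\alpha})$. By (a), $\Lambda(|\nabla F|^2)\le C$. The Cauchy--Schwarz inequality gives $\Lambda(1)\ge c$.

Next take $\psi=\psi_0(\xi_j/y)$, where $\psi_0$ is a smooth nonnegative function equal to one on $[-1,1]$ and zero outside $[-2,2]$. The $j$th coordinate of the field is a multiple of $\xi_j$, so $|V\psi|\le C(1+|J-k_0|/k_0)\one\{|\xi_j|\le2y\}$. By \eqref{eq:Lambda}, $\Lambda\{|\xi_j|\le y\}\le Cy^{1/4}$. For a small fixed $y$ this yields $\Lambda(\xi_j^2)\ge y^2\Lambda(1)/2$, which proves (b).

\textsc{Step} 5 (the quantile). Let $q_1=\Lambda(x^2)/\Lambda(1)\in[0,C]$. For $0<|\Delta|\le s/M$, apply (a) to $H=\{\Delta(x^2-q_1)\mp M\Delta^2/s\}/s$. Here $\Lambda(H)=\mp M\Lambda(1)\Delta^2/s^2$, while $\|H\|\le C|\Delta|/s$ with $C$ free of $M$. For a large constant $M$, the two probabilities lie on opposite sides of $\alpha$. Thus $|q(w+\Delta)-q(w)-q_1\Delta|\le M\Delta^2/s$. In particular $q'(w)=q_1$ for every $w$, so $q$ is $C$-Lipschitz. The Lipschitz bound extends the inequality to $|\Delta|>s/M$.
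\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equality case was shown in Section~\ref{sec:size}, and the last claim in the proof of Theorem~\ref{thm:fail}(b). For the inequality, use \eqref{eq:decomp} and condition on $t$. Put
\[
w=|t|^2/\kappa,\qquad v=B\xi,\qquad \Theta=\tr(B'B)\le k,\qquad \rho=\Theta/s,\qquad \epsilon=k/\kappa\le1 .
\]
Rotate $\xi$ so that $S't=\sigma|t|x$ with $\sigma\in[0,1]$.

\textsc{Step} 1 (reduction to polynomials). Let $Y=S'v$ and $\Delta=(2t'v+|v|^2)/\kappa$. By \eqref{eq:decomp} and Lemma~\ref{lem:expand}(c),
\begin{gather*}
Q_S\le|\xi|^2-|v|^2,\qquad (S'T)^2/\kappa\le wx^2+2\sigma\sqrt{w/\kappa}\,xY+Y^2/\kappa,\\
q(Q_T/\kappa)=q(w+\Delta)\ge q(w)+2q'(w)\,t'v/\kappa-C\Delta^2/s .
\end{gather*}
Rejection therefore implies
\begin{equation}\label{eq:rej}
sF-|v|^2+H_1+H_2\ge0,
\end{equation}
where
\[
H_1=2\sigma\sqrt{w/\kappa}\,xY-2q'(w)\,t'v/\kappa,\qquad H_2=Y^2/\kappa+C\Delta^2/s .
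\]
Both are polynomials of degree at most four, and $H_1$ is odd in $\xi$. Since $|Y|\le|\xi||v|$, we have $\|Y\|^2\le Ck\Theta$. Also $\|t'v\|^2\le\kappa w\Theta$ and $\||v|^2\|\le C\Theta$. As $\Theta\le\kappa$, these give $\|\Delta\|^2\le C(1+w)\Theta/\kappa$. By the equivalence of norms for polynomials,
\begin{equation}\label{eq:norms}
\|H_1\|^2\le C\epsilon s\Theta,\qquad \|H_2\|\le C\epsilon\Theta .
\end{equation}

\textsc{Step} 2 (large $\rho$). Diagonalizing $B'B$ gives $\E e^{-u|v|^2}\le(1+2u\Theta)^{-1/2}$ for $u>0$. Hence $\Prob(|v|^2\le y\Theta)\le2\sqrt y$ when $\Theta>0$. Fix $y=\alpha^2/16$. By \eqref{eq:rej}, \eqref{eq:norms} and Chebyshev's inequality,
\[
\Prob(\text{reject})\le\frac\alpha2+\frac{\|sF+H_1+H_2\|^2}{y^2\Theta^2}\le\frac\alpha2+C(\rho^{-2}+\epsilon\rho^{-1}+\epsilon^2).
\]
So there are $\rho_0$ and $\epsilon_0>0$, depending only on $\alpha$, such that the claim holds whenever $\rho\ge\rho_0$ and $\epsilon\le\epsilon_0$.

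\textsc{Step} 3 (bounded $\rho$). Let $\rho\le\rho_0$ and $a\in(0,1]$. By \eqref{eq:rej}, rejection implies $F+H\ge0$ for $H=(-a|v|^2+H_1+H_2)/s$. Lemma~\ref{lem:expand}(a) also bounds $\Prob(F+H\ge0)$, as one sees by applying it to $H+1/n$. The sign symmetry of $\Lambda$ gives $\Lambda(H_1)=0$ and
\[
\Lambda(|v|^2)=\sum_j(B'B)_{jj}\Lambda(\xi_j^2)\ge c\,\Theta .
\]
Together with \eqref{eq:norms}, this yields
\[
\Prob(\text{reject})\le\alpha-ca\rho+C(\epsilon\rho+a^2\rho^2+\epsilon^2\rho^2)
\le\alpha-\rho\{ca-C(\epsilon+a^2\rho_0+\epsilon^2\rho_0)\}.
\]
Choose $a$ with $Ca\rho_0\le c/2$. Then choose $\epsilon_1\le\min(\epsilon_0,1)$ with $C(\epsilon_1+\epsilon_1^2\rho_0)\le ca/2$. For $\epsilon\le\epsilon_1$ the right side is at most $\alpha$. The theorem follows with $C_\alpha=1/\epsilon_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:valid}]
Dividing \eqref{eq:test} by $w=Q_T/\kappa$ and using $q(w)/w\to z_*^2$ gives the second claim. This settles case (ii) of Lemma~\ref{lem:limit}, in which $K\dto\sigma^2\chi^2_1$ with $\sigma\le1$. In case (i), the rejection region is closed, so Theorem~\ref{thm:main} and the portmanteau theorem apply.
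\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Condition on the vector $t$ in \eqref{eq:decomp} and use it in \eqref{eq:explicit}. We have $Q_S+|T-t|^2\le|\xi|^2$, and $S't$ is centred normal with variance at most $|t|^2$. The two conditions therefore fail with probabilities at most $\alpha_1(t)$ and $\alpha_2(t)$. The acceptance region is a union of open sets, so the portmanteau theorem covers case (i) of Lemma~\ref{lem:limit}. In case (ii) take $t=T$, for which $h_1\pto\infty$ and $h_2\pto z_*^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:optimal}}

\begin{lemma}[Null mixtures]\label{lem:mix}
Let $\Psi=\left(\begin{smallmatrix}x&y\\y&v\end{smallmatrix}\right)$ be positive definite with $0<y^2<x(1-x)$. Then the law under which the $(S_g,T_g)$ are i.i.d.\ $N(0,\Psi)$ is a mixture of $e$-admissible null laws, for a single $e$.
\end{lemma}

\begin{proof}
The hypotheses allow us to choose $\omega$ with $y^2/x<\omega<\min\{v,\,1-y^2/(1-x)\}$. Replacing $v$ by $\omega$ in $\Psi$ gives a matrix $\Omega_g$ with $0\prec\Omega_g\prec I$. Draw the $\mu_g$ independently from $N(0,v-\omega)$. Since $y\ne0$, the eigenvector $e$ for the smaller eigenvalue is not a coordinate vector.
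\end{proof}

The vector $e$ varies with $\omega$, so it can be chosen to meet the condition $e'\theta\neq0$ of Lemma~\ref{lem:real} for the alternatives below.

The lower bounds use the following prior. For $m>1$, let $a^2=md^2/k$, $\bar a^2=m\lambda/k$ and $y=a\bar a$. Take $\Omega=\sigma^2I$ with $\sigma^2=1-\gamma/2$, and $(\nu_g,\mu_g)=(a,\bar a)X_g$ with $X_g$ i.i.d.\ standard normal. The parameter satisfies the constraints defining $\Pow$ with probability at least $\Prob(m\chi^2_k\ge k)$. Marginally, the pairs $(S_g,T_g)$ are i.i.d.\ centred normal with covariance
\begin{equation}\label{eq:Psi}
\Psi_1=\begin{pmatrix}\sigma^2+a^2&y\\y&\sigma^2+\bar a^2\end{pmatrix}.
\end{equation}
The variance of $S_g$ given $T_g$ is $s_1=\sigma^2+a^2\sigma^2/(\sigma^2+\bar a^2)$. Lowering the first entry of $\Psi_1$ by $\Delta<s_1$ replaces $s_1$ by $s_1-\Delta$. It leaves the law of $T$ and the conditional mean of $S$ unchanged.

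\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants may now depend on $\varepsilon$. Let $\Gamma=\sqrt k+\gamma k$.

(a) I first show that acceptance by either test implies
\begin{equation}\label{eq:outer}
Q_S+(S'T)^2/(Ck)\le k+C(\sqrt k+Q_T/k).
\end{equation}
For $\phi_\kappa$ this follows from $q(w)\le k+Cs$. For $\phi^\circ$, let $t$ satisfy \eqref{eq:explicit}, and put $\omega=|t|^2/k^{3/2}$ and $L=\log\{(1+\omega)/\alpha\}$. The chi-squared tail bound of \citet[Lemma 1]{LM} and the Gaussian tail bound give
\begin{equation}\label{eq:h}
h_1\le k+2\sqrt{kL}+2L,\qquad h_2|t|^2\le2k^{3/2}\omega\log\{(1+1/\omega)/\alpha\},
\end{equation}
with $h_2|t|^2$ read as zero at $t=0$. Since $|t|^2\le2Q_T+2h_1$, it follows that $|t|^2\le C(Q_T+k)$. Moreover,
\begin{equation}\label{eq:allow}
\begin{gathered}
|S'T|\le|S|\,|T-t|+\sqrt{h_2}\,|t|,\\
Q_S|T-t|^2\le h_1(h_1-Q_S)\le k(k-Q_S)+Ck^{3/2}(1+L)^2 .
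\end{gathered}
\end{equation}
Both $k^{3/2}(1+L)^2$ and $h_2|t|^2$ are at most $C(k^{3/2}+Q_T)$. This gives \eqref{eq:outer}.

Now take an alternative with $|\nu|=d'\ge d$ and $|\mu|^2=\lambda'\ge\lambda$. Because $I-\Omega\succeq0$, we have $|\tr\Omega_{ST}|\le k\sqrt\gamma$. By Chebyshev's inequality, uniformly in the parameters,
\begin{equation}\label{eq:stats}
\begin{gathered}
Q_S=|S-\nu|^2+d'^2+O_p(d'),\qquad |S-\nu|^2=\tr\Omega_{SS}+O_p(\sqrt k),\\
|S'T|=d'\sqrt{\lambda'}+O_p(d'+\sqrt{\lambda'}+\sqrt k+k\sqrt\gamma),\qquad Q_T=O_p(k+\lambda').
\end{gathered}
\end{equation}
Outside an event of probability $\varepsilon$, \eqref{eq:outer} therefore gives $d'^2+(S'T)^2/k\le C(\Gamma+\lambda'/k)$, and then $d'^2(1+\lambda'/k)\le C(\Gamma+\lambda'/k)$. The last inequality implies $d^2\le Cd_*^2$, which proves (a).

(b) If $d_*^2\le2$, then $d^2\le2c$. An alternative with $|\nu|=d$ and $\Omega=I$ is then within total variation $d$ of a null law, which suffices for small $c$.

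Otherwise replace $\lambda$ by $\max(\lambda,k)$. This can only increase $\Pow$, and it leaves $d^2\le4ck\Gamma/(k+\lambda)$. Choose $m$ so that $\Prob(m\chi^2_k<k)\le\varepsilon/2$ for all $k$. In \eqref{eq:Psi}, we then have $a^2+3y^2\le c'(k^{-1/2}+\gamma)$ with $c'=12m^2c$. Take $c'\le1/4$ and lower the first entry to $x=\min\{\sigma^2+a^2,1-3y^2\}$. Then $x\ge1/2$ and $x(1-x)>y^2$, and the reduction is
\[
\Delta=(a^2+3y^2-\gamma/2)_+\le c'k^{-1/2}.
\]
By Lemma~\ref{lem:mix}, the resulting law is a null mixture. Since $s_1\ge1/2$, its Kullback--Leibler divergence from the alternative mixture is at most $Ck\Delta^2\le Cc'^2$. For small $c$, Pinsker's inequality makes their total variation distance at most $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) For the upper bound we may assume $\lambda\ge1$. Fix $m>1$, so that $\Prob(m\chi^2_k\ge k)\to1$. Here $a,y\to0$ and $s_1\to1$. Lower the first entry of \eqref{eq:Psi} to $1-my^2$. For large $k$, Lemma~\ref{lem:mix} applies, and $\Delta=a^2+my^2\le m^3d^2(k+\lambda)/k^2$. The Neyman--Pearson test between the two mixtures rejects for a large residual sum of squares. Its power is $\Prob\{\chi^2_k>(1-\Delta/s_1)q(0)\}$, whose limit superior is at most $\Phi(m^3\theta-z_{1-\alpha})$. Let $m\downarrow1$.

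For attainment, note that $\theta>0$ implies $d\to\infty$. Take any sequence of alternatives along which $d'^2(k+\lambda')/(\sqrt2k^{3/2})\to\theta'\in[\theta,\infty]$. If $\theta'=\infty$, the power tends to one by Theorem~\ref{thm:rate}(a). Otherwise $\lambda'=o(k^{3/2})$ and $d'^2=O(\sqrt k)$. Every $t$ satisfying \eqref{eq:explicit} then has $\omega=o_p(1)$. So $h_1=k+\sqrt{2k}\{z_{1-\alpha}+o_p(1)\}$ and, by \eqref{eq:h}, $h_2|t|^2=o_p(k^{3/2})$. By \eqref{eq:allow} and \eqref{eq:stats}, $|T-t|^2\ge d'^2\lambda'/k-o_p(\sqrt k)$. Acceptance thus implies
\[
\frac{|S-\nu|^2-k}{\sqrt{2k}}+\theta'\le z_{1-\alpha}+o_p(1).
\]
Since $|S-\nu|^2\sim\chi^2_k$, the claim follows.

(b) The upper bound is the Neyman--Pearson lemma against the equal mixture of $\pm\nu$, with $\mu$ fixed and $\Omega=I$. For attainment, note that $Q_T/\lambda'\pto1$ and $Q_S\ge k-O_p(\sqrt k)$.

For $\phi_\kappa$, we have $w/\sqrt k\pto\infty$ at $w=Q_T/\kappa$, so $q(w)=k+w\{z_*^2+o_p(1)\}$. For $\phi^\circ$, \eqref{eq:h} gives $|T-t|^2=o_p(Q_T)$, so $h_2\pto z_*^2$, and \eqref{eq:allow} gives $Q_S|T-t|^2=o_p(Q_T)$. In both cases acceptance implies $K\le z_*^2+o_p(1)$. Since $\gamma=0$, $S$ and $T$ are independent, and $S'T/|T|$ given $T$ is $N(\nu'T/|T|,1)$. Finally, $|\nu'T|/|T|=d'\{1+o_p(1)\}$ whenever $\lambda'/k\to\infty$.

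(c) Increasing $\lambda$, assume $\lambda=Mk^{3/2}$ with $M>0$. Let $m\downarrow1$ slowly enough that $\Prob(m\chi^2_k\ge k)\to1$. Consider four laws: the mixture \eqref{eq:Psi}, the same mixture with $-a$, the null mixture with $a=0$, and the null mixture obtained by lowering the first entry of \eqref{eq:Psi} to $1-2y^2$. The law of $T$ is the same under all four.

Given $T$, each is a normal linear regression of $S$ on $T$. The slopes times $|T|$ tend to $d,-d,0,d$. The residual variances are $1+o(k^{-1/2})$ for the first three laws and $1-\{2d^2M+o(1)\}k^{-1/2}$ for the last. Expanding the normal likelihoods in $S'T/|T|$ and $(Q_S-k)/\sqrt{2k}$ shows that the experiment converges to that of $X\sim N(\cdot,I_2)$ with means
\[
(d,0),\qquad(-d,0),\qquad(0,0),\qquad(d,-\sqrt2\,d^2M).
\]
Subsequential limits of power functions are power functions in this limit experiment \citep[Theorem 15.1]{vdV}. A test with level $\alpha$ at the third mean and power $\Pi(d)$ at the first two must equal $\one\{|X_1|>z_*\}$ almost everywhere, by the Neyman--Pearson lemma. It then rejects with probability $\Pi(d)>\alpha$ at the fourth mean, which contradicts validity.
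\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
The pooled test is valid and has the stated power. For the bound, let $p$ be the density of $G$ and let $\varkappa(x)=p(x)^{-1}\int_x^\infty(u-\E G)p(u)\,du$ be its Stein kernel. It takes values in $[0,\bar\varkappa]$ for some finite $\bar\varkappa$. Integration by parts gives $\E[\varkappa(G)\psi'(G)]=\E[(G-\E G)\psi(G)]$ for smooth $\psi$.

Choose $\varrho<0$ tending to zero with $|\varrho|\sqrt{1-\varrho^2}=2\bar\varkappa h\sqrt{r_k/k}$, so that $\varrho^2=o(k^{-1/2})$. Define a null mixture by $\eta_g=\varkappa(G_g)/(2\bar\varkappa)$, $\Omega_g=I-\eta_gee'$ and $\mu_g\sim N(\sqrt{r_k}G_g,\eta_g(1-\varrho^2))$. If $r_k/\log k\to\infty$, all $\mu_g$ are positive with probability tending to one. Given $G_g$, the pair $(S_g,T_g)$ is normal with mean $(0,\sqrt{r_k}G_g)$, variances $1-\eta_g\varrho^2$ and $1$, and covariance $h\sqrt{r_k/k}\,\varkappa(G_g)$.

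Drop the index $g$. Take as reference the law under which $S$ and $X=T-\sqrt{r_k}G$ are standard normal and $S,X,G$ are independent. The likelihood ratios of $(S,T,G)$ under the alternative and the null mixture are
\[
1+hk^{-1/2}SG\qquad\text{and}\qquad 1+hk^{-1/2}S\sqrt{r_k}\,\varkappa(G)X,
\]
up to centred remainders with $L^2$ norm $o(k^{-1/2})$. Let $\widehat G=\E[G\mid T]$, which is bounded. The Stein identity with $\psi(G)=\varphi(T-\sqrt{r_k}G)$, for fixed $T$, gives $\E[\sqrt{r_k}\varkappa(G)X\mid T]=\widehat G-\E G$. The likelihood ratios of $(S,T)$ are therefore $1+hk^{-1/2}S\widehat G$ and $1+hk^{-1/2}S(\widehat G-\E G)$, with remainders of the same order.

Take logarithms and sum over sites. Both product laws are mutually contiguous with the reference law, and the log likelihood ratio of the alternative to the null mixture is
\[
h(\E G)\bar S-\tfrac12h^2(\E G)^2+o_p(1).
\]
Under the null mixture $\bar S\dto N(0,1)$. The Neyman--Pearson lemma gives the bound.
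\end{proof}

\end{document}
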